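# EXACT MINIMAX RISK OF LEARNED UNCERTAINTY SETS AND DECISIONS IN CONTEXTUAL ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual robust optimization protects a decision against the scenarios that can occur under an observed context. When these scenarios are learned from $n$ context–scenario pairs, a recent analysis bounds both the set error and the excess worst-case cost by order $(\log n/n)^{1/m}$ at best, where $m$ is the sum of the context and scenario mass exponents. We show that the two errors behave differently, and determine both under the same assumptions. For convex problems with $k$ continuous and $q$ binary first-stage variables, the minimax excess cost has order $n^{-1/m}$ when $k$ and $q$ are fixed. When $2^q+k\to\infty$, it equals

$$(1+o(1))\,L_Q\left(\frac{\min\{\log(2^q+k),\ \gamma\log n\}}{\kappa n}\right)^{1/m},$$

where $L_Q$ is the Lipschitz constant of the cost and $\gamma,\kappa$ are explicit. The minimax Hausdorff error is $(\tfrac12+o(1))(\gamma\log n/\kappa n)^{1/m}$. For arbitrary Lipschitz costs, we also prove a finite-sample bound in which the number of scenarios generated by the solver replaces $n$ inside the logarithm. Even without contexts, our bounds reduce the known dependence on the number of continuous variables from $k$ to $\log k$.

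## 1 INTRODUCTION

A two-stage robust model chooses a decision whose cost is acceptable throughout an uncertainty set. With side information, a natural choice of set is the conditional support of the scenario. This support must be learned from observations made at other contexts.

Anonymous (2027) proposes CUB-RO, which places balls around the scenarios of the $K$ nearest contexts. Theorem 4 of that paper bounds the Hausdorff error, and the decision gap divided by $L_Q$, by

$$O_p\big((K/n)^{1/m_S}+(\log K/K)^{1/m_Z}+R_n\big), \tag{1}$$

apart from solver errors. Here $R_n$ is the largest radius. If $R_n$ is negligible and $K$ is tuned to the exponents, (1) becomes $(\log n/n)^{1/m}$ with $m=m_S+m_Z$. No lower bound is given.

However, this argument charges the decision for the largest hole in the sample, including holes that do not affect it. We analyze the decision directly, and obtain three improvements under the assumptions behind (1).

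- We replace the sample size inside the logarithm by $2^q(k+1)$ for convex problems, and by the number of generated scenarios for arbitrary problems (Theorem 1 and Corollary 2).
- We determine the minimax decision gap and the minimax set error, including their leading constants (Theorem 3). In particular, no method improves the exponent $1/m$.
- We show that a rule with no neighbor count, no ball radius and no knowledge of the exponents attains the exact decision constant for purely continuous and purely binary problems (Proposition 4).

## 2 RELATED WORK

**Support estimation.** Unions of balls go back to Devroye & Wise (1980). Korostelev et al. (1995) obtain an asymptotically efficient Hausdorff estimator of a monotone planar boundary from uniform data. We borrow their idea of enlarging an inner estimate to balance its two errors. Tang & Yang (2025) find minimax rates, up to logarithms, for conditional supports that form a smooth family of manifolds. Our model allows irregular supports, and our results identify the logarithm and the constant.

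**Worst-case performance of scenario solutions.** Suppose there are no contexts and every ball of radius $r$ centered in the support has mass at least $p$. The results of Campi & Garatti (2008), Kanamori & Takeda (2012) and Mohajerin Esfahani et al. (2015) give a decision gap $O(L_Qr)$ from order $(k+q+\log(1/\delta))/p$ samples. Wang & Jungers (2022) obtain a logarithmic dependence on $k$ for the *optimal value* of a convex program, by approximating $k$ fixed scenarios that determine this value. Their bound does not control the true worst-case cost of the returned decision, whose worst scenario depends on the sample. Corollary 2 controls that cost with order $(\log(k+1)+q+\log(1/\delta))/p$ samples.

**Compression and random sampling.** Our proofs use the small bases of convex programs (Calafiore & Campi, 2005), stable compression (Bousquet et al., 2020), and comparison with a random subsample (Clarkson & Shor, 1989; Gärtner & Welzl, 2001). Paccagnan et al. (2023) obtain compression by repeatedly adding the worst example. These tools usually bound the probability that one new scenario is violated. We apply them to the deletion of entire neighborhoods. Our discounted objective is a Lipschitz envelope in the sense of McShane (1934), and our randomized rule uses the exponential mechanism of McSherry & Talwar (2007).

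## 3 PRELIMINARIES

**Statistical model.** Fix a query context $s$. The data are i.i.d. pairs $(S_i,Z_i)$ with $Z_i\in\mathbb R^d$. Write $\rho_i=d_S(S_i,s)$ and $W_i=(\rho_i,Z_i)$. Let $\mathcal C(s')$ be the compact support of $Z$ given $S=s'$, let $\mathcal C=\mathcal C(s)$, and let $d_H$ be the Euclidean Hausdorff distance.

Fix positive constants $c_S,c_Z,m_S,m_Z,L,r_0$ with $c_Sr_0^{m_S}\le1$ and $c_Zr_0^{m_Z}\le1$. The class $\mathcal M$ consists of the models that satisfy, for all $0<r\le r_0$, all $z\in\mathcal C$ and all $s',s''$ within distance $r_0$ of $s$:

- (i) $\Pr\{d_S(S,s)\le r\}\ge c_Sr^{m_S}$;
- (ii) $d_H(\mathcal C(s'),\mathcal C(s''))\le L\,d_S(s',s'')$;
- (iii) $\Pr\{\|Z-z\|\le r+L\,d_S(s',s)\mid S=s'\}\ge c_Zr^{m_Z}$.

These are the assumptions behind (1), with the neighborhood size named and the redundant covering assumption omitted. Our upper bounds hold in any metric context space. The lower bounds use Euclidean contexts. Define

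$$m=m_S+m_Z,\qquad \gamma=\frac{\min\{d,m_Z\}}{m},\qquad \kappa=\frac{c_Sc_Z}{(2L)^{m_S}}\,\frac{\Gamma(m_S+1)\Gamma(m_Z+1)}{\Gamma(m+1)},$$

and put $t_0=r_0\min\{1,2L\}$ and $\ell_n=(\gamma\log n/(\kappa n))^{1/m}$.

**Decision problems.** The total cost $f(x,z)=c^\top x+Q(x,z)$ is $L_Q$-Lipschitz in $z$ for every $x\in\mathcal X$. Set

$$F(x)=\max_{z\in\mathcal C}f(x,z),\qquad F^*=\inf_{\mathcal X}F>-\infty,\qquad \operatorname{Gap}(x)=F(x)-F^*.$$

A problem is *$(k,q)$-convex* if $\mathcal X\subseteq\{0,1\}^q\times\mathbb R^k$, the slice of $\mathcal X$ at each feasible binary vector $y$ is compact and convex, and $f(\cdot,z)$ is continuous and convex on each slice. This includes bounded mixed-binary linear first stages with finite linear programming recourse. All selections are taken to be measurable.

**Minimax risks.** Fix $\delta\in(0,1)$. The risk of a problem is the infimum of all $r$ for which some possibly randomized rule has $\Pr\{\operatorname{Gap}>r\}\le\delta$ throughout $\mathcal M$. Let $\mathcal R_n(k,q)$ be the supremum of this risk over $(k,q)$-convex problems, and $\mathcal R_n^{\rm all}$ its supremum over all problems, with $L_Q$ fixed. Let $\mathcal R_n^{\rm set}$ be the corresponding risk for estimating $\mathcal C$ under $d_H$.

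## 4 MOTIVATION: WHICH HOLES AFFECT A DECISION?

Take disjoint neighborhoods of mass at least $p$. Each is empty with probability at most $e^{-np}$, and there may be $1/p$ of them. A union bound over all of them produces the logarithm in (1).

An empty neighborhood matters when observations in it would have changed the solution. Conversely, if $h$ observations determine the solution, then at most $h$ occupied neighborhoods can change it by being emptied. Lemma 6 links these two facts and replaces the factor $1/p$ by $h$. The sample size therefore needs to grow only with $\log h$.

## 5 METHODOLOGY

### 5.1 Context-discounted costs and sets

We discount each observed cost by the most that its context mismatch could explain:

$$g(x,W_i)=f(x,Z_i)-L_QL\rho_i,\qquad \widehat F(x)=\max_i g(x,W_i).$$

We set $g=-\infty$ when $\rho_i>r_0$, and $\max\emptyset=-\infty$.

For a $(k,q)$-convex problem, let $v_y$ be the minimum of $\widehat F$ on slice $y$, and let $x_y$ be the minimizer of least Euclidean norm on that slice. The *regular minimizer* is $x_y$ for any $y$ minimizing $v_y$.

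For the support, we use two estimators:

$$\mathcal U_t=\bigcup_{i:\,2L\rho_i\le t}\{z:\|z-Z_i\|\le t/2-L\rho_i\},$$

$$\mathcal U_\circ=\{Z_i:\rho_i\le r_0,\ \ \|Z_j-Z_i\|+2L\rho_j\ge2L\rho_i\text{ for all }j\}.$$

The first is a union of balls whose radii decrease with context distance. The second discards a scenario when a sufficiently similar one occurs at a closer context. Neither $\widehat F$ nor $\mathcal U_\circ$ uses $c_S,c_Z,m_S,m_Z$ or $\delta$.

### 5.2 Solution by scenario generation

Column-and-constraint generation (C&CG; Zeng & Zhao, 2013) minimizes $\widehat F$ as follows. Fix a tolerance $\tau\ge0$. Start from a fixed $x=x_0$, the bound $\eta=-\infty$, and an empty list.

1. If $\widehat F(x)\le\eta+\tau$, return $x$.
2. Otherwise, append the observation of smallest index that maximizes $g(x,W_i)$.
3. Apply a deterministic master solver to the list alone. It returns a lower bound $\eta$ on $\inf_{x'}\max_{w\in\text{list}}g(x',w)$, and a decision $x$ with $\max_{w\in\text{list}}g(x,w)\le\eta+\tau$. Go to step 1.

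The master may be inexact. The adversarial problem is a finite maximum, so there is no separation error. Let $T$ be the number of appended observations. None is appended twice, so $T\le n$.

### 5.3 Decision bounds and exact minimax risks

**Theorem 1 (Finite-sample decision bound).** *Let*

$$t(H)=\left(\frac{2\log(4H^3/\delta)}{\kappa n}\right)^{1/m},$$

*and suppose $t(n+1)\le t_0$. In each of the following cases, with probability at least $1-\delta$,*

$$\operatorname{Gap}(\hat x)\le3L_Q\,t(H)+\tau.$$

- *(a) $\hat x$ is any $\tau$-minimizer of $\widehat F$, and $H=n$.*
- *(b) $\hat x$ is returned by C&CG, and $H=T+1$.*
- *(c) The problem is $(k,q)$-convex, $\hat x$ is the regular minimizer, $\tau=0$, and $H=\min\{n,2^q(k+1)\}$.*

Part (b) needs no convexity and uses the realized value of $T$. For example, right-hand-side uncertainty in linear programming recourse gives $Q(x,z)=\max_{l\le P}\{a_l(x)+b_l^\top z\}$. Each appended observation is then, for some $l$, the first maximizer of $b_l^\top Z_i-L_QL\rho_i$ among those with $\rho_i\le r_0$. Hence $T\le P$, and the gap is $O_p(n^{-1/m})+\tau$ for any first-stage set.

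The improvement also holds for zero-radius CUB-RO, which uses no model constants.

**Corollary 2 (Nearest-neighbor scenario sets).** *Replace $\widehat F(x)$ by the maximum of $f(x,Z_i)$ over the $K$ nearest contexts, and let $\rho_{(K)}$ be their largest distance from $s$. Put $r(H)=(2\log(4H^3/\delta)/(c_ZK))^{1/m_Z}$, and suppose $\rho_{(K)}\le r_0$ and $r(K+1)\le r_0$. In each case of Theorem 1, with $K$ in place of $n$, with probability at least $1-\delta$ given the contexts,*

$$\operatorname{Gap}(\hat x)\le L_Q\,[\,4L\rho_{(K)}+3r(H)\,]+\tau.$$

Since $\rho_{(K)}=O_p((K/n)^{1/m_S})$ when $K/n\to0$, this replaces $\log K$ in (1) by $\log(2H)$. The setting without contexts is the case $\rho_i=0$ and $K=n$.

Our main result identifies the best possible guarantees.

**Theorem 3 (Exact minimax risks).** *Fix $d$, $\delta$, $L_Q$ and the constants of $\mathcal M$, and let $n\to\infty$.*

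*(a) For any sequences $k=k_n$ and $q=q_n$ with $2^q+k\to\infty$,*

$$\mathcal R_n(k,q)\sim L_Q\left(\frac{\Lambda_n}{\kappa n}\right)^{1/m},\qquad \Lambda_n=\min\{\log(2^q+k),\ \gamma\log n\}.$$

*(b) $\mathcal R_n^{\rm all}\sim L_Q\ell_n$ and $\mathcal R_n^{\rm set}\sim\ell_n/2$.*

*(c) For fixed $(k,q)\ne(0,0)$ and $\delta<1/2$, $\mathcal R_n(k,q)\asymp n^{-1/m}$.*

Thus $k$ continuous variables are statistically as costly as $\log_2k$ binary ones. Once $2^q+k$ reaches $n^\gamma$, convexity gives no first-order benefit.

The upper bound for sets comes from $\mathcal U_t$ with $t$ slightly above $\ell_n$. The upper bound in (a) uses a randomized choice among the $x_y$. Little is lost by using rules that do not know the mass parameters.

**Proposition 4 (Adaptation).** *Fix $\epsilon>0$, suppose $2^q+k\to\infty$, and let $\Lambda_n'=\min\{\log(2^q(k+1)),\gamma\log n\}$. With probability tending to one, uniformly over $\mathcal M$ and over $(k,q)$-convex problems, the regular minimizer $\hat x$ and the set $\mathcal U_\circ$ satisfy*

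$$\operatorname{Gap}(\hat x)\le(1+\epsilon)L_Q\left(\frac{\Lambda_n'}{\kappa n}\right)^{1/m},\qquad d_H(\mathcal U_\circ,\mathcal C)\le(1+\epsilon)\frac{3\ell_n}{2}.$$

We have $\Lambda_n'=\Lambda_n$ if $k=0$ or $q=0$, and $\Lambda_n'\le2\Lambda_n$ always. The regular minimizer therefore attains the exact constant in the two pure cases, and is within a factor $2^{1/m}$ in general. The set $\mathcal U_\circ$ is within a factor of three.

## 6 CONCLUSION

A robust decision can be learned more accurately than its uncertainty set. Under the assumptions of CUB-RO, the set error necessarily contains $\log n$, while the decision gap contains only the smaller of $\gamma\log n$ and $\log(2^q+k)$.

The results are theoretical, and we report no experiments. The discounted rule needs valid values of $L_QL$ and $r_0$. The costs in our lower bounds are Lipschitz but not convex in $z$, so the exact constant for costs that are also convex in $z$ remains open.

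## A SUPPLEMENTARY THEORY AND PROOFS

### A.1 Windows around the target support

For $z\in\mathcal C$ and $0<t\le t_0$, define the *window*

$$B(z,t)=\{(\rho,z'):0\le2L\rho\le t,\ \|z'-z\|+L\rho\le t\}.$$

Let $\mathcal E(t)$ be the event that every window $B(z,t)$, $z\in\mathcal C$, contains an observation. An *$a$-net* is a maximal subset of $\mathcal C$ with pairwise distances greater than $a$.

**Lemma 5 (Window estimates).**

- *(a) Almost surely, $\operatorname{dist}(Z_i,\mathcal C)\le L\rho_i$ whenever $\rho_i\le r_0$. Hence $\widehat F\le F$ on $\mathcal X$.*
- *(b) $\Pr\{W_i\in B(z,t)\}\ge\kappa t^m$, and $g(x,w)\ge f(x,z)-L_Qt$ for all $w\in B(z,t)$.*
- *(c) For every $\epsilon>0$, $\Pr\{\mathcal E((1+\epsilon)\ell_n)\}\to1$ uniformly over $\mathcal M$.*

*Proof.* Part (a) follows from (ii) and the Lipschitz property of $f$. That property also gives the second claim in (b). For the first claim, apply (iii) with $r=t-2L\rho$, and then (i):

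$$
\begin{aligned}
\Pr\{W\in B(z,t)\}&\ge c_Z\,\mathbb E(t-2L\rho)_+^{m_Z}\\
&\ge c_Zc_S\int_0^tm_Zu^{m_Z-1}\Big(\frac{t-u}{2L}\Big)^{m_S}du=\kappa t^m.
\end{aligned}\tag{2}
$$

For (c), assumption (iii) at $s'=s$ shows that a $2r$-net has at most $1/(c_Zr^{m_Z})$ points when $r\le r_0$. Taking $r=r_0$ covers $\mathcal C$ by a bounded number of balls of radius $2r_0$. A volume comparison then shows that a $2r$-net also has $O(r^{-d})$ points.

For $t=(1+\epsilon)\ell_n$, an $\epsilon t$-net $\{z_j\}$ therefore has $O(t^{-\gamma m})=O(n^\gamma)$ points. Some $B(z_j,t)$ is empty with probability $O(n^{\gamma-(1+\epsilon)^m\gamma})\to0$. If $\|z-z_j\|\le\epsilon t$, then $B(z_j,t)\subseteq B(z,(1+\epsilon)t)$. So $\mathcal E((1+\epsilon)^2\ell_n)$ has probability tending to one, and $\epsilon$ is arbitrary. □

Let $\{z_j\}$ be an $a$-net and $B_j=B(z_j,t)$. A maximizer of $f(x,\cdot)$ on $\mathcal C$ lies within $a$ of some $z_j$. By Lemma 5(b),

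$$F(x)>u+L_Q(t+a)\quad\Longrightarrow\quad g(x,\cdot)>u\text{ throughout some }B_j. \tag{3}$$

For $a=2t$ the windows are disjoint. For $a=\epsilon t$, a volume comparison shows that each point lies in at most $(1+2/\epsilon)^d$ of them.

### A.2 Stable solvers

A *stable solver of size $h$* assigns to each finite sequence $\xi$ of observations a decision $x(\xi)$ and a level $u(\xi)\in[-\infty,\infty]$, with two properties:

- $g(x(\xi),w)\le u(\xi)$ for every term $w$ of $\xi$.
- There is a *basis* of at most $h$ terms such that deleting any collection of other terms leaves $(x,u)$ unchanged.

Given finitely many sets $B_j$, let $V_j(\xi)$ indicate that $g(x(\xi),\cdot)>u(\xi)$ throughout $B_j$. Let $I_j$ indicate that $\xi$ has a term in $B_j$. Let $\xi^{-j}$ be $\xi$ with all its terms in $B_j$ deleted. The first property gives

$$V_j(\xi)=(1-I_j)V_j(\xi^{-j}). \tag{4}$$

**Lemma 6 (Deleting a neighborhood).** *Suppose each point lies in at most $\omega$ of the sets $B_j$. A stable solver of size $h$ satisfies*

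$$\sum_jI_jV_j(\xi^{-j})\le\omega h. \tag{5}$$

*Suppose also that $\xi$ has $n$ independent terms, each belonging to each $B_j$ with probability at least $p>0$. If $h<n$, then*

$$\Pr\{V_j(\xi)=1\text{ for some }j\}\le\frac{\omega h\theta}{1-\theta},\qquad\theta=e^{-(n-h)p}. \tag{6}$$

*If $\omega=1$, this probability is at most $2he^{-np/2}$ for every $h\ge1$.*

*Proof.* If $B_j$ contains no basis term, then $V_j(\xi^{-j})=V_j(\xi)$, which vanishes when $I_j=1$. At most $\omega h$ sets contain a basis term. This proves (5).

Fix $j$ and put $p_i=\Pr\{W_i\in B_j\}$. We claim that

$$\mathbb EV_j(\xi)\le\theta\,\mathbb EV_j(\xi^{-j}). \tag{7}$$

The left side is zero if some $p_i=1$. Otherwise, let $Y=(Y_i)$ have independent terms, with $Y_i$ distributed as $W_i$ conditioned on $W_i\notin B_j$. Let $b(Y)$ index its basis. Then

$$\mathbb EV_j(\xi)=\mathbb EV_j(Y)\prod_{i=1}^n(1-p_i)\le\theta\,\mathbb E\Big[V_j(Y)\prod_{i\in b(Y)}(1-p_i)\Big].$$

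Deleting each $Y_i$ independently with probability $p_i$ produces a sequence distributed as $\xi^{-j}$. The last product is the conditional probability that the basis survives, in which case $V_j$ is unchanged. This proves (7).

By (4) and (7), $(1-\theta)\mathbb EV_j(\xi)\le\theta\,\mathbb E[I_jV_j(\xi^{-j})]$. Summing over $j$ and using (5) proves (6).

For the last claim, we may assume $e^{-np/2}\le1/2$, so that $np>1$. If $h\le n/2$, use (6). Otherwise there are at most $1/p\le n<2h$ disjoint sets, and each is empty with probability at most $e^{-np}$. □

The next lemma is standard. We include a proof that covers degenerate problems.

**Lemma 7 (Convex bases).** *In a $(k,q)$-convex problem, $(x_y,v_y)$ is a stable solver of size $k+1$ for each feasible $y$.*

*Proof.* If $v_y=-\infty$, take the empty basis. Otherwise, identify the slice with a subset of $\mathbb R^k$. Let $G$ consist of the pairs $(x,v)$ with $x$ in the slice and either $v<v_y$, or $v=v_y$ and $\|x\|<\|x_y\|$. This set is convex and misses the intersection of the epigraphs of the functions $g(\cdot,w)$, $w\in\xi$.

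By Helly's theorem in $\mathbb R^{k+1}$, some collection of at most $k+2$ of these convex sets has empty intersection. It must include $G$, because all the epigraphs contain $(x_y,v_y)$. Take the observations of its other members as the basis. For any subsequence containing them, $(x_y,v_y)$ is feasible and no point of $G$ is. The optimal value and the unique least-norm minimizer are therefore unchanged. □

### A.3 Finite-sample and adaptive bounds

*Proof of Theorem 1.* Use a $2t$-net and put $p=\kappa t^m$. By (3) and Lemma 6, every stable solver of size $h$ satisfies

$$\Pr\{F(x)>u+3L_Qt\}\le2he^{-np/2}. \tag{8}$$

(a) For $t=t(n)$ there are at most $1/p\le n$ windows. All are occupied except with probability at most $ne^{-np}\le\delta$. On that event, (3) with $u=\widehat F(x)$ gives $F\le\widehat F+3L_Qt$ everywhere. Also $\widehat F(\hat x)\le F^*+\tau$ by Lemma 5(a).

(b) For each $h\le n+1$, define a solver that returns the final pair $(x,\eta+\tau)$ of C&CG if $T<h$, and $(x_0,\infty)$ otherwise. Its basis is the first $\min\{T,h\}$ appended observations. Deleting other observations preserves these selections and the corresponding master outputs. If $T<h$, it also preserves the final stopping test, since $\widehat F$ can only decrease. The solver is thus stable of size $h$.

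Apply (8) with $t=t(h)$ for each $h$. The failure probabilities sum to at most $\sum_h\delta/(2h^2)<\delta$. Now take $h=T+1$ and use $\eta\le\inf\widehat F\le F^*$.

(c) If $2^q(k+1)\ge n$, use (a). Otherwise, apply (8) with $t=t(H)$ to every slice, using Lemma 7. The total failure probability is at most $2He^{-np/2}\le\delta$. Finally, $\min_yv_y\le F^*$. □

*Proof of Corollary 2.* Given the contexts, the $K$ scenarios are independent. Repeat the preceding proof with $g=f$, and use the Euclidean balls of radius $t=r+L\rho_{(K)}$ as windows. Implication (3) still holds. By (iii), each scenario lies in each window with probability at least $p=c_Zr^{m_Z}$, and Lemma 6 does not require identical distributions. The inequality $\widehat F\le F$ becomes $\widehat F\le F+L_QL\rho_{(K)}$. The gap is therefore at most $3L_Qt+L_QL\rho_{(K)}+\tau$ with $r=r(H)$. □

*Proof of Proposition 4.* On $\mathcal E(t)$, Lemma 5 gives

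$$F-L_Qt\le\widehat F\le F\quad\text{on }\mathcal X. \tag{9}$$

With Lemma 5(c), this proves the decision bound when $\Lambda_n'=\gamma\log n$.

Otherwise $k+1\le n^\gamma=o(n)$. Take $t=(1+\epsilon)(\Lambda_n'/\kappa n)^{1/m}$ and an $\epsilon t$-net. By (3), (6) and a union bound over slices, the gap exceeds $(1+\epsilon)L_Qt$ with probability

$$O\big(\exp\{\Lambda_n'-(1-o(1))(1+\epsilon)^m\Lambda_n'\}\big)\to0.$$

Since $\epsilon$ is arbitrary, the decision bound follows.

For the set bound, work on $\mathcal E(t)$. For each $z\in\mathcal C$,

$$\min_{i:\,\rho_i\le r_0}\{\|Z_i-z\|+2L\rho_i\}\le3t/2. \tag{10}$$

A minimizing observation passes the test defining $\mathcal U_\circ$. Otherwise the triangle inequality would give a smaller value in (10). Hence $\operatorname{dist}(z,\mathcal U_\circ)\le3t/2$.

Conversely, suppose observation $i$ passes the test. Choose $z\in\mathcal C$ within $L\rho_i$ of $Z_i$, and let $j$ attain the minimum in (10). Then

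$$2L\rho_i\le\|Z_j-Z_i\|+2L\rho_j\le L\rho_i+3t/2.$$

So $\operatorname{dist}(Z_i,\mathcal C)\le L\rho_i\le3t/2$. Lemma 5(c) completes the proof. □

### A.4 Upper bounds in Theorem 3

Part (c) follows from Theorem 1(c). Lemma 5(c) and (9), applied to an $o(\ell_n)$-minimizer of $\widehat F$, give the bound on $\mathcal R_n^{\rm all}$. They also give (a) when $\Lambda_n=\gamma\log n$.

For the set risk, every point of $\mathcal U_t$ is within $t/2$ of $\mathcal C$ by Lemma 5(a). On $\mathcal E(t)$, each $z\in\mathcal C$ has an observation with $2L\rho_i\le t$ and $\|Z_i-z\|\le t-L\rho_i$. The ball around this observation is within $t/2$ of $z$. Hence $d_H(\mathcal U_t,\mathcal C)\le t/2$, and we take $t=(1+\epsilon)\ell_n$.

It remains to prove (a) when $\Lambda=\Lambda_n=\log D$, where $D=2^q+k\to\infty$. Rescale costs so that $L_Q=1$. Fix $\epsilon>0$ and put

$$t=(1+\epsilon)\Big(\frac{\Lambda}{\kappa n}\Big)^{1/m},\qquad \alpha=(1+\epsilon)^{m/2},\qquad \sigma=\frac{t}{\Lambda^2},\qquad \bar t=(1+\epsilon)2^{1/m}t.$$

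**The rule.** Draw an independent Poisson variable with mean $n/\alpha$, and let $\xi$ consist of that many observations. The variable exceeds $n$ with probability tending to zero, so we may analyze $\xi$ as a Poisson sample. Draw a feasible $\hat y$ with probabilities

$$\pi_y(\xi)\propto\exp\{-v_y(\xi)/\sigma\},$$

and return $x_{\hat y}(\xi)$. If all values are $-\infty$, draw uniformly. The definition gives

$$\Pr\{v_{\hat y}>\min_yv_y+\epsilon t\}\le2^qe^{-\epsilon\Lambda^2}\to0.$$

Write $\Delta_y=F(x_y)-v_y$. Since $\min_yv_y\le F^*$, it suffices to show that $\Pr\{\Delta_{\hat y}>(1+\epsilon)t\}\to0$. The gap is then at most $(1+2\epsilon)t$ with probability tending to one.

**Large errors.** Take an $\epsilon t$-net with windows $B_j$ and overlap at most $\omega=(1+2/\epsilon)^d$. Let $V_{yj}$ be the indicator $V_j$ for the solver $(x_y,v_y)$. Each window is empty with probability at most $\theta=D^{-\alpha}$, which is eventually below $1/2$. In a Poisson sample, $I_j$ is independent of $\xi^{-j}$. Thus every nonnegative function $G$ satisfies

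$$\mathbb E[(1-I_j)G(\xi)]\le2\theta\,\mathbb E[I_jG(\xi^{-j})]. \tag{11}$$

Combining (3), (4), (5) and (11) gives $\Pr\{\Delta_y>(1+\epsilon)t\}\le2\omega(k+1)\theta$. Repeating this argument at scale $2^{1/m}t$ replaces $\theta$ by $\theta^2$. Consequently,

$$\Pr\{\max_y\Delta_y>\bar t\}\le2\omega\,2^q(k+1)\theta^2\le2\omega D^{2-2\alpha}\to0.$$

**Intermediate errors.** Define

$$J_y=\{j:I_j=1,\ V_{yj}(\xi^{-j})=1,\ \Delta_y(\xi^{-j})\le\bar t\}.$$

Use (3) and (4), and apply (11) to $G=\pi_yV_{yj}\mathbf 1\{\Delta_y\le\bar t\}$. This gives

$$\Pr\{(1+\epsilon)t<\Delta_{\hat y}\le\bar t\}\le2\theta\,\mathbb E\sum_y\sum_{j\in J_y}\pi_y(\xi^{-j}). \tag{12}$$

Let $J_y'$ consist of the $j\in J_y$ with $v_y(\xi^{-j})<v_y(\xi)-\sigma$.

Deleting observations cannot increase any slice value, so it cannot decrease the normalizing sum in $\pi$. For $j\in J_y\setminus J_y'$ we therefore have $\pi_y(\xi^{-j})\le e\,\pi_y(\xi)$. Since $|J_y|\le\omega(k+1)$ by (5), these indices contribute at most $e\omega(k+1)$ to the double sum.

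If $J_y'$ is nonempty, let $\bar x$ be the average of $x_y(\xi^{-j})$ over $j\in J_y'$. For each such $j$ and each $w\in\xi$,

$$g(x_y(\xi^{-j}),w)\le v_y(\xi^{-j})+\bar t\,\mathbf 1\{w\in B_j\}.$$

For $w\notin B_j$ this holds because $w\in\xi^{-j}$. For $w\in B_j$ it follows from $g\le F$ and the definition of $J_y$. Averaging and using convexity gives

$$v_y(\xi)\le\max_{w\in\xi}g(\bar x,w)\le v_y(\xi)-\sigma+\frac{\omega\bar t}{|J_y'|}.$$

Hence $|J_y'|\le\omega\bar t/\sigma=O(\Lambda^2)$. The right side of (12) is therefore

$$O\big(\theta\,(k+1+2^q\Lambda^2)\big)=O\big(D^{1-\alpha}\log^2D\big)\to0.$$

All estimates are uniform over models and problems. Letting $\epsilon\downarrow0$ proves the upper bound in (a). □

### A.5 Lower bounds in Theorem 3

**A family of models.** Let $S$ lie on a ray from $s$, with $\Pr\{\rho\le r\}=\min\{1,c_Sr^{m_S}\}$. For $t>0$ and $M=N^d$, list the grid $3t\{0,\dots,N-1\}^d$ as $z_1,\dots,z_M$. Call $z_j^+=z_j+te_1$ the *tip* of site $j$. Put

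$$\nu(\rho)=\min\{L\rho,t/2\},\qquad\psi(\rho)=c_Z(t-2L\rho)_+^{m_Z}.$$

For $J\subseteq\{1,\dots,M\}$, define $P_J$ by the following conditional law at context distance $\rho$:

- mass $\psi(\rho)$ at $z_j^+-\nu(\rho)e_1$, for each $j\in J$;
- mass $(1-|J|\psi(\rho))/(2M)$ at each of $z_j$ and $z_j+\nu(\rho)e_1$, for each $j\le M$.

Masses at coinciding points are added. The target support is $\mathcal C_J=\{z_j:j\le M\}\cup\{z_j^+:j\in J\}$.

**Lemma 8 (Admissibility).** *If $t\to0$ and $Mt^{\gamma m}\to0$, then eventually every $P_J$ belongs to $\mathcal M$.*

*Proof.* The hypothesis gives $Mt^{m_Z}\to0$ and $R:=3\sqrt d\,Nt\to0$. In particular, each mass of the second kind is eventually at least $1/(4M)$.

Assumption (i) is immediate. All listed points move at speed at most $L$ as $\rho$ varies. When $\psi(\rho)=0$, the point $z_j^+-\nu e_1$ coincides with $z_j+\nu e_1$. So the support always equals the set of listed points, which proves (ii).

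For (iii), take $z\in\mathcal C_J$ at site $j$, and consider the ball of radius $r+L\rho$ around $z$.

*Case $r\le2t$.* If $z=z_j^+$ and $r<t-2L\rho$, the ball contains $z_j^+-\nu e_1$, whose mass is $\psi(\rho)\ge c_Zr^{m_Z}$. If $z=z_j^+$ and $r\ge t-2L\rho$, then $t-\nu\le r+L\rho$, so the ball contains $z_j+\nu e_1$. If $z=z_j$, it contains $z_j$. In the last two situations its mass is at least $1/(4M)$, which eventually exceeds $c_Z(2t)^{m_Z}$.

*Case $2t<r\le R$.* The ball contains the cube of half-side $r/(2\sqrt d)$ around $z_j$. It therefore contains at least $(r/(6\sqrt d\,t))^d$ grid points and has mass at least $\frac14(r/2R)^d$. The ratio of this bound to $r^{m_Z}$ is monotone in $r$. At $r=2t$ it has order $1/(Mt^{m_Z})$, and at $r=R$ it has order $R^{-m_Z}$. Both diverge, so the ratio eventually exceeds $c_Z$ throughout.

*Case $R<r\le r_0$.* The ball contains the whole support, and $1\ge c_Zr_0^{m_Z}$. □

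**The posterior.** An observation *reveals* $j$ if $2L\rho<t$ and $Z=z_j^+-\nu(\rho)e_1$. For $j\in J$, this has probability $\mathbb E\psi(\rho)=\kappa t^m$, because the second inequality in (2) is an equality here. Let $O$ be the set of revealed indices.

Draw $J$ uniformly among the sets of a fixed size $A$. The likelihood depends on $J$ only through $\mathbf 1\{O\subseteq J\}$. The posterior is thus uniform over the sets of size $A$ that contain $O$.

Let $U=A-|O|$. One observation reveals at most one index, so the events that different indices of $J$ remain hidden are negatively correlated. Hence

$$\mathbb EU=A(1-\kappa t^m)^n,\qquad\operatorname{Var}U\le\mathbb EU.$$

Let $\Lambda\to\infty$ with $\Lambda\le\gamma\log n$. Fix $\epsilon\in(0,1)$ and $\beta$ with $(1-\epsilon)^m<\beta<1$. Choose

$$t=(1-\epsilon)(\Lambda/\kappa n)^{1/m},\qquad N=\lfloor e^{\beta\Lambda/d}\rfloor.$$

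Then $Mt^{\gamma m}=O(n^{\beta\gamma}(\log n/n)^\gamma)\to0$, so Lemma 8 applies. For both $A=M-1$ and $A=\lfloor M/\log M\rfloor$,

$$\log\mathbb EU=(\beta-(1-\epsilon)^m+o(1))\Lambda\to\infty.$$

By Chebyshev's inequality, $U\to\infty$ in probability.

**Sets.** Take $\Lambda=\gamma\log n$ and $A=M-1$. The posterior is uniform on $U+1$ supports with pairwise Hausdorff distance $t$. Any estimate is at distance less than $t/2$ from at most one of them. Its error is thus at least $t/2$ with Bayes probability at least $1-\mathbb E(U+1)^{-1}\to1$. Letting $\epsilon\downarrow0$ gives the lower bound on $\mathcal R_n^{\rm set}$.

For decisions, take $\Lambda=\Lambda_n$ and $c=0$, and define $\varphi_j(z)=L_Q(t-\|z-z_j^+\|)_+$. This function is $L_Q$-Lipschitz, and its maximum on $\mathcal C_J$ is $L_Qt\,\mathbf 1\{j\in J\}$. Eventually $M\le(2^q+k)^\beta\le\max\{2^q,k\}$, so one of the next two constructions is available. Unused variables are fixed at zero.

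**Binary decisions.** If $2^q\ge M$, take $M$ feasible binary vectors and give the $j$th the cost $\varphi_j$. Let $A=M-1$. The gap equals $L_Qt$ unless the rule selects the index omitted from $J$. Its Bayes probability of doing so is at most $\mathbb E(U+1)^{-1}\to0$.

**Continuous decisions.** If $k\ge M$, let $A=\lfloor M/\log M\rfloor$ and

$$\mathcal X=\Big\{x\in[0,1]^M:\sum_jx_j\le A\Big\},\qquad Q(x,z)=\max_j(1-x_j)\varphi_j(z).$$

The cost is convex in $x$ and $L_Q$-Lipschitz in $z$. The indicator vector of $J$ has zero worst-case cost, so $\operatorname{Gap}(x)=L_Qt\max_{j\in J}(1-x_j)$.

On $\{U\ge1\}$, choose an index uniformly from $J\setminus O$. Given the data and the rule's randomness, it is uniform over at least $M-A$ unrevealed indices. At most $A/\epsilon$ coordinates of $\hat x$ exceed $\epsilon$. Therefore

$$\Pr\{\operatorname{Gap}(\hat x)<(1-\epsilon)L_Qt\}\le\Pr\{U=0\}+\frac{A}{\epsilon(M-A)}\to0.$$

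Letting $\epsilon\downarrow0$ proves the lower bound in (a). Taking $q=n$ gives the lower bound on $\mathcal R_n^{\rm all}$.

**Fixed decision dimension.** Take $N=2$ and $t=(\lambda/\kappa n)^{1/m}$, where $0<\lambda<\log(1/(2\delta))$. Lemma 8 applies. Let $x$ range over $[0,1]$ if $k\ge1$, and over $\{0,1\}$ otherwise. Put

$$Q(x,z)=\max\{x\varphi_1(z),(1-x)\varphi_2(z)\}.$$

The gaps under $P_{\{1\}}$ and $P_{\{2\}}$ are $L_Qtx$ and $L_Qt(1-x)$. The two sample laws agree on the event $O=\emptyset$, which has probability $(1-\lambda/n)^n$. Under one of them, the gap is at least $L_Qt/2$ with probability at least $\frac12(1-\lambda/n)^n$. This exceeds $\delta$ for large $n$, which proves the lower bound in (c) and completes the proof of Theorem 3. □
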